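# Optimal Malicious Noise Tolerance over Arbitrary Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen showed that halfspaces can be learned under a constant rate of malicious noise when the data form a mixture of a few log-concave distributions with small means, small covariances and a Euclidean margin. We determine the attainable noise tolerance when nothing is assumed about the means or covariances. With no margin, we learn any function of a constant number of halfspaces over any mixture of $k$ log-concave distributions, at noise rates arbitrarily close to the information-theoretic limit. The sample size is $\mathrm{poly}(d,k,1/\epsilon)$ and the running time is $\mathrm{poly}(d)\,2^{\mathrm{polylog}(k/\epsilon)}$. With a margin measured only along the target direction, and for fixed $k$, we approach the exact breakdown point in polynomial time. Both results follow from an algorithmic regularity lemma. It splits an arbitrary data set into few parts that look log-concave in every direction, and a remainder that contains little of any log-concave sample.

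## 1 Introduction

This paper asks how many forged examples an efficient learner of halfspaces can withstand. We work in the malicious noise model [Val85, KL93].

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $D_X$ and labels $y=f^*(x)$. A hypothesis $h:\mathbb R^d\to[-1,1]$ predicts $1$ with probability $(1+h(x))/2$, so its error is $\mathrm{err}_D(h)=\mathbb E_D[(1-yh(x))/2]$. It is *deterministic* if it takes values in $\{-1,1\}$.

**Definition 1 (Malicious noise).** Fix $\eta<1/2$. Independently for each request, the learner receives a *clean* example from $D$ with probability $1-\eta$. Otherwise it receives a *dirty* example, chosen by an unbounded adversary who knows the whole history.

One example, due to Kearns and Li [KL93], limits all learners. Put mass $\pi$ on $e_1$ with an unknown label, and the remaining mass on $e_2$. If $\eta\ge\pi/(1+\pi)$, the adversary can make both labels of $e_1$ equally frequent. So the best error one can guarantee is $\frac{\eta}{1-\eta}$ for deterministic hypotheses, and $\frac{\eta}{2(1-\eta)}$ in general [CDF+99]. Blanc [Bla26] showed that the latter is attainable when running time is not restricted.

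Efficient learners need assumptions. Awasthi, Balcan and Long [ABL17] reach error $\epsilon$ at noise rate $\Omega(\epsilon)$ for one isotropic log-concave distribution. Talwar [Tal20] combined log-concave *mixtures* with a margin. Shen [She25] then obtained the constant tolerance $2^{-32}$ for uniform mixtures with at most 64 components, covariances at most $I/d$, margin $\gamma\ge16\log(2/\epsilon)/\sqrt d$, and means of norm at most $2\gamma$. Shen asked for the true tolerance of efficient algorithms, whether it can approach $1/2$, and how far these conditions can be relaxed.

### 1.1 Main results

Log-concave distributions may be degenerate throughout. In particular, point masses are allowed.

**Assumption 1 (Arbitrary mixture).** $D_X$ is a mixture of $k$ unknown log-concave distributions, with any weights, means and covariances.

**Theorem 2 (No margin).** *Fix $m\ge1$ and $\tau\in(0,1)$. Suppose that Assumption 1 holds and that $f^*$ is any Boolean function of $m$ affine halfspaces. Algorithm 2 draws $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ examples, runs in time $\mathrm{poly}(d,\log(1/\delta))\,2^{\mathrm{polylog}(k/\epsilon)}$, and with probability $1-\delta$ returns $h$ with*
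$$\mathrm{err}_D(h)\le(1+\tau)\frac{\eta}{2(1-\eta)}+\epsilon .$$
*The deterministic hypothesis $\mathrm{sign}(h)$ has at most twice this error.*

Both bounds match the example above up to the factor $1+\tau$. To push the error far below $\eta$ we add a margin condition. It involves no norm on $\mathbb R^d$.

**Assumption 2 (Scale-free margin).** The law of $z=yx$ is a mixture $\sum_{j\le k}\pi_jP_j$ of log-concave distributions, with all $\pi_j\ge\pi_{\min}$. For some $w^*$ and every $j$, the mean of $w^*\cdot z$ under $P_j$ is positive and at least $\lambda$ times its standard deviation.

**Theorem 3 (Exact breakdown point).** *Fix $k$ and $\Delta>0$. There is a constant $C=C(k,\Delta)$ with the following property. If Assumption 2 holds with $\lambda\ge C\log(2/\epsilon)$ and*
$$\eta\le\frac{\pi_{\min}}{1+\pi_{\min}}-\Delta,$$
*then a halfspace with error at most $\epsilon$ can be found with probability $1-\delta$ in time $\mathrm{poly}(d,\log(1/\epsilon),\log(1/\delta))$.*

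**Remark (Noise tolerance).** The Kearns–Li example satisfies Assumption 2 for every $\lambda$, so the threshold is optimal. It equals $1/(k+1)$ for uniform weights, and $1/2$ when $yx$ is log-concave. Shen's conditions imply Assumption 2 with $\lambda=16\log(2/\epsilon)$, while we need a larger constant than 16.

**Remark (Running time).** The exponents depend on the fixed parameters, and we do not estimate them. Theorem 2 is quasi-polynomial in $k/\epsilon$, and its hypothesis is improper. By contrast, learning the mixture itself requires $d^{\Omega(k)}$ complexity in the statistical query model, even for Gaussians [DKS17].

| Work | Distribution | Margin | Noise tolerance |
|---|---|---|---|
| [ABL17] | isotropic log-concave | none | $\Omega(\epsilon)$ |
| [Tal20] | mixture, bounded means and covariances | Euclidean | $\Omega(\gamma)$ |
| [She25] | same, $k\le64$ | Euclidean | $2^{-32}$ |
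| **Theorem 2** | any log-concave mixture | none | $(1-\tau)\frac{2\epsilon}{1+2\epsilon}$ |
| **Theorem 3** | any log-concave mixture, fixed $k$ | scale-free | $\frac{\pi_{\min}}{1+\pi_{\min}}-\Delta$ |

### 1.2 Overview of our techniques

Call a weighted data set *regular* if, in every direction, its low moments are close to those of a light-tailed, anti-concentrated variable. On such a set every halfspace is close to a low-degree polynomial, at dirty points as well as clean ones. We therefore never need to identify components or outliers. It is enough to peel off regular parts until few clean points remain.

**1) Testing all directions.** Suppose that the flattened cumulant tensors have only polylogarithmically many large singular values. Then random contractions give a short list of directions that represents all directions, up to an independent Gaussian.

**2) Progress from a failed test.** The analysis follows a hidden piece of a log-concave sample. The piece is chosen to be as dense as possible in a convex restriction of its component, and so it inherits that restriction's tails and anti-concentration. When a test fails, we can either discard mostly other points, or guess a smaller set that keeps much of the piece. A single score measures both kinds of progress.

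### 1.3 Related works

The closest work is by Diakonikolas, Kane and Ma [DKM26]. They learn functions of halfspaces to error $(1+\tau)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$, under *label* noise and a *single* log-concave marginal. We take from them the plan of combining a partition with boosting, and the use of singular vectors to search tensors of small Frobenius norm. Their partition compares reweighted data with the observed log-concave marginal. Our setting has no such reference distribution.

Shen's approach has been extended to sparse [ZS25] and multiclass [AZ26] classifiers, still with bounded covariances and a Euclidean margin. Filtering combined with polynomial approximation is developed in [KSTV25]. See [KSTV26] for efficient learning at the information-theoretic limit.

We also use several earlier ideas:

- filtering and splitting for list decoding [DKS18];
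- density-restoring restrictions [GPW17];
- random contractions [MSS16];
- Appell polynomials under a Poincaré inequality [LL22];
- $L_1$ regression [KKMS08] and smooth boosting [Ser03];
- linearization of the malicious error [Bla26].

Our dimension-free bounds rely on the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26].

### 1.4 Roadmap

Section 2 fixes notation and Section 3 gives the algorithms. Section 4 states the regularity lemma and derives both theorems. Section 5 lists open questions. The appendices contain the remaining proofs and the facts that we cite.

## 2 Preliminaries

We use exact real arithmetic. Eigendecompositions, Gaussian sampling, and linear, convex quadratic and second-order cone programs are treated as polynomial-time primitives.

For a finite measure $\nu$, write $|\nu|$ for its mass and $\bar\nu=\nu/|\nu|$. The symbol $\mathbb E_\nu$ denotes expectation over independent arguments drawn from $\bar\nu$. For a probability measure $P$, let $\|p\|_P^2=\mathbb E_P\,p^2$.

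For a tensor $A$ of order $s$, possibly vector-valued, $\|A\|$ is the Frobenius norm and $\|A\|_P^2=\mathbb E_P\|A[x_1,\dots,x_s]\|^2$. The two norms agree when $P$ is isotropic. The *flattening* of $A$ is the linear map $u\mapsto A[u,\cdot]$.

The cumulant tensors $\kappa_s(P)$ and the Appell tensors $a_s^P(x)$ are defined by the formal series
$$\log\mathbb E_Pe^{u\cdot x}=\sum_{s\ge1}\frac{\langle\kappa_s(P),u^{\otimes s}\rangle}{s!},\qquad \frac{e^{u\cdot x}}{\mathbb E_Pe^{u\cdot x}}=\sum_{s\ge0}\frac{\langle a^P_s(x),u^{\otimes s}\rangle}{s!}.$$
For symmetric $A$ of order $s\ge1$, put $p_A^P=\langle A,a_s^P\rangle$. Comparing coefficients gives
$$\mathbb E_Pp_A^P=0,\qquad \partial_up_A^P=s\,p^P_{A[u,\cdot]},\qquad\langle\kappa_{s+1}(P),u\otimes A\rangle=\mathbb E_P[(u\cdot x)\,p_A^P].\tag{2.1}$$

Fix $\theta\in(0,1)$ and an integer $t\ge4$. Unsubscripted constants $C,c>0$ may change from line to line and depend only on $\theta,t$. The constants $C_0$ (large) and $c_0$ (small) are absolute. Put $\ell=c_0\theta^2$.

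**Definition 4 (Regular measure).** A real random variable $Y$ is *nice* if $\mathbb EY^j\le(2C_0j)^j$ for all even $j\le t$, and $\Pr(Y\in I)\le\theta$ for every interval $I$ of length $\ell$. A measure $\nu$ is *$(\theta,t)$-regular* if, for every affine function $X$ with mean 0 and variance 1 under $\bar\nu$, some nice $Y$ satisfies $|\mathbb E_\nu X^j-\mathbb EY^j|\le1/t$ for all $j\le t$.

Regularity depends only on the moments of degree at most $t$. Given $\alpha\in(0,1/2)$, set
$$\Lambda=\log(2/\alpha),\qquad \zeta=\alpha^2/16,\qquad N=\lceil\log_2(1/\zeta)\rceil+1,\qquad\xi=(\alpha/d)^C.$$

**Definition 5 (Dominated measure).** Let $\mathcal Q$ be the class of intersections of at most $2N+1$ sets of the form $\{p\ge0\}$ or $\{p>0\}$, with $\deg p\le2t$. A measure $\phi$ is *dominated* if some log-concave probability measure $P_0$ satisfies $\phi(Q)\le P_0(Q)+\xi$ for all $Q\in\mathcal Q$.

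Every submeasure of a dominated measure is dominated.

## 3 Main Algorithm

### 3.1 The approach of [She25]

Shen reweights the sample until its second moment falls below a known bound, and then minimizes the hinge loss. With arbitrary means and covariances there is no such bound. Moreover, no single change of coordinates suits all components. We replace the one reweighting by many, each with its own coordinates.

### 3.2 Our algorithm

We first show how to find one regular part. Set $\Gamma=C\Lambda^{2t}$, $B=C\Gamma^t$, $r=\lceil CB^t\rceil$ and $L=C$, choosing the constants sufficiently large in this order.

Let $\nu$ be finitely supported. Use coordinates on its affine hull in which $\bar\nu$ is isotropic, and run the following tests in order. The first failure supplies *cuts* (sets), *probes* (nonnegative functions of at most $t+1$ points), and possibly a *filter*.

**T1.** For $s=2,\dots,t$, check that $\mathbb E_\nu(p_A^\nu)^2\le B^{s-1}\|A\|^2$ for all symmetric $A$ of order $s$. On failure, take the least such $s$, a witness $p=p_A^\nu$ with $\|A\|=1$, and a median $M$ of $p$.

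- The filter is $(p-M)^2$.
- The cuts are $\{p>M\}$ and $\{p<M\}$.
- The probes are $(\nabla^jp(x)[x_1,\dots,x_j])^2$ for $1\le j\le s$.

**T2.** For $s=3,\dots,t$, check that the flattening of $\kappa_s(\bar\nu)$ has fewer than $r$ singular values above $L$. On failure, take the top $r$ singular pairs $(u_i,A_i)$, and let $X$ be the symmetrization of $\frac1r\sum_iu_i\otimes A_i$. The probes are
$$X[x_1,\dots,x_s]^2,\qquad\tfrac1r\textstyle\sum_i(u_i\cdot x)^2,\qquad\tfrac1r\sum_iA_i[x_1,\dots,x_{s-1}]^2,\qquad\mathbf 1\{k_X\le L-1\}.$$
Here $k_X(x_1,\dots,x_s)$ is the symmetric unbiased estimator of $\langle X,\kappa_s\rangle$ (Lemma 14).

**T3.** Compute the list $\mathcal V$ of unit vectors from Lemma 8. Check that $\mathbb E_\nu(v\cdot x)^j\le(C_0j)^j$ for all $v\in\mathcal V$ and even $j\le t$. On failure, the filter is $(v\cdot x)^j$ and the cut is $\{|v\cdot x|>8\}$.

**T4.** Check that $\bar\nu(|v\cdot x-a|\le\ell)\le\theta$ for all $v\in\mathcal V$ and $a\in\mathbb R$. On failure, the cuts are $\{|v\cdot x-a|>\ell\}$ and $\{|v\cdot x-a|\le1/2\}$.

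A probe $g$ of $s$ points gives a *random cut* as follows. Put $c_1=3^{-t}/4$ and $\chi=(c_1/(4t+4))^4$. Let $h_i(x_1,\dots,x_i)$ be the $\bar\nu^s$-probability of the event $\{g>\chi^{-s}\mathbb E_\nu g\}$ given the first $i$ points. Draw $i\in\{1,\dots,s\}$ uniformly, draw $x_1,\dots,x_{i-1}$ from $\bar\nu$, and take
$$Z=\{x:h_i(x_1,\dots,x_{i-1},x)\ge\chi^{s-i}\}.$$

> **Algorithm 1 (One trial).** The input is a finitely supported measure $\mu$ with $|\mu|\le1$. Start from $\nu=\mu$ and repeat:
> 1. Run the tests. If all pass, return $\nu$ when $|\nu|\ge\zeta^2$, and abort otherwise.
> 2. If there is a filter $g$, put $\rho=\mathbb E_\nu g/\max g$, with the maximum over the support. With probability $1-\rho/2$, replace $\nu$ by $(1-g/\max g)\nu$.
> 3. If no filter was applied, choose one of the cuts or probes uniformly, and restrict $\nu$ to the resulting set.
> 4. Abort if the support is empty or did not shrink.

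Repeated trials give a fractional partition $\omega_1,\omega_2,\dots$ of the data (Theorem 6). The learner uses it inside a boosting loop.

> **Algorithm 2 (Learner).** The input is $(x_i,y_i)_{i\le n}$. Start from $G=0$ and repeat:
> 1. Put $h=\mathrm{clip}_{[-1,1]}(G)$, $u_i=y_ih(x_i)$ and $q_i=(1-u_i)/(2-u_i)$.
> 2. Apply Theorem 6 to $\mu=\frac1n\sum_iq_i\delta_{x_i}$ with $\alpha=\epsilon/k$.
> 3. For each part $l$, find a polynomial $f_l$ of degree at most $mt$ that minimizes $\sum_iq_i\omega_l(x_i)|y_i-f_l(x_i)|$. Put $g=\sum_l\omega_l\,\mathrm{clip}_{[-1,1]}(f_l)$.
> 4. If some $g'\in\{g,-h\}$ has $\frac1n\sum_iq_iy_ig'(x_i)\ge\epsilon$, add $\epsilon g'$ to $G$. Otherwise return $h$.

## 4 Performance Guarantees

### 4.1 Deterministic results

These results hold for every input. Probabilities refer only to the algorithm's own randomness.

**Theorem 6 (Regularity lemma).** *Let $\mu$ have at most $n$ atoms and mass at most 1. In time $\mathrm{poly}(n,d,\log(1/\delta))\,2^{\Lambda^C}$ one can compute at most $256/\alpha^4$ polynomials $p_l$ of degree at most $t$ with the following property. Put*
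$$\omega_l=\mathrm{clip}_{[0,1]}(p_l)\prod_{j<l}\big(1-\mathrm{clip}_{[0,1]}(p_j)\big),\qquad\Omega=\sum_l\omega_l\le1 .$$
*With probability $1-\delta$, every measure $\omega_l\mu$ is $(\theta,t)$-regular, and every dominated $\phi\le\mu$ satisfies $|(1-\Omega)\phi|<\alpha$.*

The next lemma says what regularity provides.

**Lemma 7.** *For all $\theta$ and $m$ there is $t$ such that the following holds. Let $\nu$ be $(\theta,t)$-regular, and let $X$ be affine with mean 0 and variance 1. Then every interval of length $\ell/2$ contains $X$ with probability at most $2\theta$. Moreover, the indicator of every halfspace is within $2\theta^{1/m}$ in $L^m(\bar\nu)$ of a polynomial of degree at most $t$.*

Theorem 6 rests on three statements, which are proved in the appendices.

**Lemma 8.** *Fix a constant $\beta>0$, and suppose that T1 and T2 pass. Within the time bound of Theorem 6 one can compute a list $\mathcal V$ of unit vectors with the following property, with probability $1-\delta$. For every unit $w$ there are $v\in\mathcal V$ and $b\in[0,1]$ such that*
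$$|\langle\kappa_s(\bar\nu),w^{\otimes s}-(bv)^{\otimes s}\rangle|\le\beta\qquad(3\le s\le t).$$

**Proposition 9.** *For a small enough $\beta=\beta(t)$, if $\mathcal V$ has this property and all tests pass, then $\nu$ is $(\theta,t)$-regular.*

**Proposition 10.** *If $\mu$ has a dominated submeasure of mass at least $\alpha$, then Algorithm 1 returns a measure with probability at least $2^{-C\Lambda^2}$.*

*Proof of Theorem 6.* Let $\mu'$ be the remainder, initially $\mu$. Run $2^{C\Lambda^2}\log(2/\delta)$ trials on $\mu'$, each of at most $n$ steps. If none returns, stop. Otherwise we have a regular $\nu\le\mu'$ of mass at least $\zeta^2=\alpha^4/256$.

Minimize $\int\omega^2d\mu'$ over all $0\le\omega\le1$ for which $\omega\mu'$ and $\nu$ have the same moments of degrees $0,\dots,t$. This is a feasible convex quadratic program with linear constraints. Its KKT conditions give $\omega=\mathrm{clip}_{[0,1]}(p)$ with $\deg p\le t$. The measure $\omega\mu'$ is regular because $\nu$ is. Record $p$, replace $\mu'$ by $(1-\omega)\mu'$, and repeat.

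There are at most $\zeta^{-2}$ parts. By Proposition 10, with probability $1-\delta/2$ we stop only when $\mu'$ has no dominated submeasure of mass at least $\alpha$. This applies to $(1-\Omega)\phi$. Divide the remaining failure probability $\delta/2$ among the calls to Lemma 8. ∎

### 4.2 Statistical results

Suppose that the clean points come from a mixture of $k$ log-concave distributions $P_j$. Let $\phi_j$ put mass $1/n$ on each clean point drawn from $P_j$.

**Proposition 11.** *If $n\ge(d/\alpha)^C\log(2k/\delta)$, then with probability $1-\delta$ each $\phi_j$ is dominated by $P_j$.*

*Proof.* A draw is clean, comes from component $j$, and lies in $Q$ with probability at most $P_j(Q)$. These events do not depend on the adversary's choices. The class $\mathcal Q$ has VC dimension $\mathrm{poly}(d,\Lambda)$. Apply uniform convergence with accuracy $\xi$, and take a union bound over $j$. ∎

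### 4.3 Proof of Theorem 2

Assume $\epsilon\le1/10$, and put $\tau'=\tau/10$. Write $f^*$ as a multilinear polynomial in $m$ halfspace indicators, and substitute the polynomials of Lemma 7. By Hölder's inequality, on every regular measure the result is within $O_m(\theta^{1/m})$ of $f^*$ in normalized $L^1$. Choose $\theta$ so that this is at most $\tau'$, and take $t$ from Lemma 7.

*Termination.* Let $\Phi$ vanish on $[1,\infty)$ and have derivative $\Phi'(v)=-(1-u)/(2-u)$, where $u=\mathrm{clip}_{[-1,1]}(v)$. Then $\Phi\ge0$, $\Phi(0)\le1/2$, and $\Phi'$ is 1-Lipschitz. Each update lowers $\frac1n\sum_i\Phi(y_iG(x_i))$ by at least $\epsilon^2/2$. So there are at most $\epsilon^{-2}$ updates. We condition on Proposition 11 and on the success of all calls to Theorem 6.

*The last round.* Let $Q_C$ and $Q_D$ be the sums of $q_i/n$ over clean and dirty points. Since $1-y\,\mathrm{clip}_{[-1,1]}(f)\le|y-f|$, optimality of the $f_l$ gives
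$$\epsilon>\frac1n\sum_iq_iy_ig(x_i)\ge\frac1n\sum_iq_i\Omega(x_i)y_if^*(x_i)-\tau'(Q_C+Q_D).$$
The uncovered clean weight is at most $k\alpha=\epsilon$. Hence
$$Q_C-Q_D\le2\epsilon+\tau'(Q_C+Q_D).\tag{4.1}$$

The weights satisfy $q_i(1-u_i/2)=(1-u_i)/2$ and $q_i(1+u_i/2)\le1/2$. Let $\hat\eta$ be the fraction of dirty points, and let $E=\frac1n\sum_{i\text{ clean}}(1-u_i)/2$. Apply the first relation to clean points and the second to dirty points. Since $-h$ was rejected in step 4,
$$E-\frac{\hat\eta}2\le Q_C-Q_D-\frac1{2n}\sum_iq_iu_i\le Q_C-Q_D+\frac\epsilon2 .$$
Also $Q_C\le2E$ and $Q_D\le\hat\eta$. With (4.1), this gives
$$(1-2\tau')E\le(\tfrac12+\tau')\hat\eta+3\epsilon .$$

*Generalization.* The average error on clean points is $E/(1-\hat\eta)$, and $\hat\eta\le\eta+\epsilon$ with high probability. The function $h$ is computed by an arithmetic program with comparisons. Its length and number of parameters are $\mathrm{poly}(d,k,1/\epsilon)$, independently of $n$. Such functions have polynomial pseudo-dimension [GJ95]. Uniform convergence on the clean points therefore gives $\mathrm{err}_D(h)\le(1+\tau)\frac\eta{2(1-\eta)}+O(\epsilon)$. Rescale $\epsilon$ and $\delta$.

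Finally, wherever $\mathrm{sign}(h)$ is wrong, $h$ is wrong with probability at least $1/2$. ∎

### 4.4 Proof of Theorem 3

Put $\alpha=\theta=\Delta/(20k)$ and take $t$ from Lemma 7. Apply Theorem 6 to the empirical measure of the points $z_i=y_ix_i$. Let part $l$ have mean $m_l$ and covariance $\Sigma_l$, and write $\|w\|_l^2=w^\top\Sigma_lw$.

Let $\lambda'=C_1\log(2/\epsilon)$, with $C_1=C_1(k,\Delta)$ large. Find a set $\mathcal A$ of parts of largest total mass for which some $\hat w$ satisfies
$$\hat w\cdot m_l>\lambda'\|\hat w\|_l\qquad(l\in\mathcal A),\tag{4.2}$$
and return $\hat w$. This takes a constant number of second-order cone programs.

Let $a_j=\mathbb E_{P_j}w^*\cdot z$, and let $I_j$ be the interval with center $a_j$ and radius $5a_j/(\lambda\sqrt\Delta)\le a_j/2$. By Chebyshev's and Hoeffding's inequalities, with high probability:

- the dirty mass is at most $\eta+\Delta/10$;
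- each $\phi_j$ has mass at least $(1-\eta)\pi_{\min}-\Delta/10\ge\eta+0.9\Delta$;
- the clean points with $w^*\cdot z\notin\bigcup_jI_j$ have mass at most $\Delta/10$.

*The set $\mathcal A$ is heavy.* Consider a part where $w^*$ violates (4.2), and put $\sigma=\|w^*\|_l$. We claim that $w^*\cdot z\in I_j$ on at most a $2\theta$ fraction of this part. If $\sigma=0$, then $w^*\cdot z\le0$ on the whole part. If $a_j\le2(\lambda'+\theta^{-1/2})\sigma$, then $I_j$ has length at most $\ell\sigma/2$ once $\lambda/\lambda'$ is a large constant, and Lemma 7 applies. Otherwise $I_j$ lies more than $\theta^{-1/2}\sigma$ above the mean, and Chebyshev's inequality applies.

So the parts where $w^*$ satisfies (4.2) cover all clean mass except at most $\Delta/10+k\alpha+2k\theta=\Delta/4$. By maximality, the total mass outside $\mathcal A$ is at most $\eta+0.35\Delta$.

*Every component is classified correctly.* Each $\phi_j$ has mass at least $\Delta/2$ in the parts of $\mathcal A$. It therefore has mass at least $b=\Delta\alpha^4/512$ in a single part $l\in\mathcal A$. Put $X=\hat w\cdot(z-m_l)$. Chebyshev's inequality in that part, followed by domination, gives
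$$P_j\big(|X|\le\sqrt{2/b}\,\|\hat w\|_l\big)\ge b/2-\xi\ge b/4 .$$
The small-ball bound in Fact 1 yields $\|X\|_{P_j}\le C'\|\hat w\|_l$, with $C'=C'(k,\Delta)$. By (4.2) and the tail bound in Fact 1,
$$P_j(\hat w\cdot z\le0)\le Ce^{-c\lambda'/C'}\le\epsilon.\qquad∎$$

## 5 Conclusion and Open Questions

Over log-concave mixtures, the information-theoretic limits on malicious noise can be approached in time polynomial in the dimension, with or without a margin. Two questions remain. Can the running time in Theorem 2 be made polynomial in $k/\epsilon$? What is the best dependence on $k$ of the margin and of the exponent in Theorem 3?

## Appendix A. Analysis of the Tests

### A.1 Proof of Lemma 7

A halfspace whose affine form has variance zero is constant on the support, so we consider only standardized forms. Suppose that the lemma fails for every $t$, with witnesses $X_t$, nice variables $Y_t$, and centers or thresholds $a_t$. Pass to a subsequence along which $Y_t\to Y$ weakly and $a_t\to a\in[-\infty,\infty]$.

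All moments of $Y_t$, and hence of $X_t$, converge to those of $Y$. The moment bounds give $Y$ a finite exponential moment. By Fact 4, $X_t\to Y$ weakly. Consequently $\mathbb Ef(X_t)\to\mathbb Ef(Y)$ for every continuous $f$ of polynomial growth.

If $a$ is infinite, both conclusions hold for large $t$, using a constant polynomial. Let $a$ be finite. Open intervals of length $\ell$ have $Y$-probability at most $\theta$, so
$$\limsup_t\Pr(|X_t-a|\le\ell/3)\le\theta.$$
This gives the first conclusion for large $t$.

For the second, take a continuous $f:\mathbb R\to[0,1]$ that equals $\mathbf 1\{x>a\}$ when $|x-a|\ge\ell/4$. By Fact 4, some polynomial $p$ has $\mathbb E|f(Y)-p(Y)|^m<\theta$. For large $t$, the variable $p(X_t)$ is within $2\theta^{1/m}$ in $L^m$ of the threshold indicator at $a_t$, whether strict or not. This is a contradiction. ∎

### A.2 Proof of Lemma 8

Put $\beta'=\beta/(14t)$ and $\kappa_s=\kappa_s(\bar\nu)$. By (2.1) and T1, the flattening of $\kappa_s$ has norm at most $B^{t/2}$.

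*Splitting the tensor.* Let $\Pi$ project away from the singular vectors in $\mathbb R^d$ with singular value above $L$. Let $\kappa_s'$ be $\kappa_s$ with $\Pi$ applied in every slot, and put $\kappa_s''=\kappa_s-\kappa_s'$. The flattening of $\kappa_s'$ has norm at most $L$. By T2 and telescoping over the slots, $\|\kappa_s''\|\le t\sqrt rB^{t/2}$.

Let $V_0$ be spanned by the singular vectors of the flattenings of all $\kappa''_s$ with singular value above $\beta'$. Then $\dim V_0\le\Lambda^C$.

*Random contractions.* For a tensor $G$ of order $s-2$, let $M(G)$ be the matrix $\kappa_s'[\cdot,\cdot,G]$. If $G$ is standard Gaussian, then $\mathbb EM(G)^2\preceq L^2I$. Put $b_0=L\sqrt{2\log(4d)}$.

By Fact 3, the symmetric set $\{G:\|M(G)\|_{\rm op}\le b_0\}$ has probability at least $1/2$. For any unit tensor $W$, its translate by $(b_0/\beta')W$ has probability at least $(2d)^{-C}$. On that event, $\hat M=(\beta'/b_0)M(G)$ is within $\beta'$ of $M(W)$ in operator norm.

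Draw $\mathrm{poly}(d,\log(1/\delta))$ such matrices for each $s$. Take a union bound over a net of size $2^{Cd}$. With probability $1-\delta$, every tensor product $W$ of unit vectors has some $\hat M$ within $2\beta'$ of $M(W)$.

For such $W$ we have $\|M(W)\|\le L$ in Frobenius norm. By Weyl's inequality, $\hat M$ has at most $(L/\beta')^2$ eigenvalues of absolute value above $3\beta'$. Call the span of their eigenvectors the *top space* of $\hat M$. Discard the matrices whose top space is larger than this.

*The list.* Consider all subspaces $V$ obtained by adding at most $(2L/\beta')^2$ top spaces to $V_0$. Let $\mathcal V$ consist of one arbitrary unit vector and a $\beta/(2tB^{t/2})$-net of the unit sphere of each $V$. Its size is within the stated bound.

Fix a unit $w$. Start from $V=V_0$, and write $w=w_V+w_\perp$. Suppose that $|w_\perp^\top M(W)x|>6\beta'$ for some $s$, some unit $x$ and some product $W$ of unit vectors. The corresponding $\hat M$ has $|w_\perp^\top\hat Mx|>4\beta'$ and norm at most $2L$. So the projection of $w_\perp$ onto its top space has length more than $\beta'/(2L)$. Adding that space to $V$ raises $\|w_V\|^2$ by more than $(\beta'/(2L))^2$.

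This process stops at one of the listed subspaces. At that point we also have $\|\kappa_s''[w_\perp,\cdot]\|\le\beta'$. Telescoping gives
$$|\langle\kappa_s,w^{\otimes s}-w_V^{\otimes s}\rangle|\le7t\beta'=\beta/2.$$
Take $b=\|w_V\|$, and let $v$ be the net point nearest to $w_V/b$, or any $v$ if $b=0$. This adds at most $\beta/2$. ∎

### A.3 Proof of Proposition 9

Given a unit $w$, take $v,b$ from Lemma 8. Put $Y=b(v\cdot x)+\sqrt{1-b^2}\,Z$, where $Z$ is an independent standard Gaussian. T3 gives the moment bounds for $Y$. Anti-concentration follows from T4 when $b\ge1/2$, and from the Gaussian term otherwise. So $Y$ is nice.

The first two cumulants of $Y$ and $w\cdot x$ agree. The others up to order $t$ differ by at most $\beta$, and are bounded in terms of $t$. Moments are fixed polynomials in cumulants, so they differ by at most $1/t$ when $\beta(t)$ is small. ∎

## Appendix B. Proof of Proposition 10

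Fix $\phi_0\le\mu$ of mass at least $\alpha$, dominated by $P_0$.

### B.1 Pieces and their scores

Let $P$ be log-concave, and let $(p_i)$ be an orthonormal basis of the polynomials of degree at most $t$ in $L^2(P)$. The *core* of $P$ is the set of points in the affine hull of its support at which
$$\sum_ip_i(x)^2\le R:=C(d+1)^t\log^{2t}(1/\xi).$$
The sum has mean at most $(d+1)^t$. By Fact 1, the core has probability at least $1-\xi$. On the core, $|p|\le\sqrt R\,\|p\|_P$ whenever $\deg p\le t$. We choose the exponent in $\xi$ so large that $\xi':=4\sqrt\xi/\zeta$ satisfies $\xi'R^t\le\theta/50$.

A *slab* is the preimage of an interval, possibly unbounded, under an affine function. Let $K$ be an intersection of $b\le N$ slabs with $P_0(K)>0$. Its *parent* is the log-concave measure $P=P_0(\cdot\mid K)$. Applying domination to the two conditions that define the core gives
$$\phi_0(K\setminus\mathrm{core}(P))\le3\xi.\tag{B.1}$$

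A *piece* of $\nu$ is such a set $K$ together with a measure $\phi\le\min(\nu,\phi_0)$ supported on $K\cap\mathrm{core}(P)$. Its *score* is
$$\frac{|\phi|^2}{2^b\,(P_0(K)+\xi)\,|\nu|^{1/2}} .$$
Let $S(\nu)$ be the supremum of the scores. Since $|\phi|\le P_0(K)+\xi$ and $|\phi|\le|\nu|$, every score is at most $2^{-b}|\phi|^{1/2}\le1$. Taking $K=\mathbb R^d$ in (B.1) shows that $S(\mu)\ge\alpha^2/8=2\zeta$.

Suppose that $S(\nu)>\zeta$, and fix a piece with score at least $\max(\zeta,S(\nu)/2)$. Then $b\le N-1$ and $|\phi|\ge\zeta^2$. In particular $\bar\nu\ge\zeta^2\bar\phi$.

**Lemma 12.** *There are absolute constants $c_2,C_2$ such that:*

*(a) $\bar\phi(H)\le4\sqrt{P(H)}+\xi'$ for every slab $H$.*

*(b) For affine $X$, we have $\bar\phi(|X|\ge c_2\|X\|_P)\ge1/2$, and $\mathbb E_\phi|X|^j\le(C_2j\|X\|_P)^j$ for $j\le t$.*

*(c) $\mathbb E_\phi p^2\le\Gamma\|p\|_P^2$ whenever $\deg p\le t$.*

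*Proof.* (a) This is immediate if $\phi(H)<6\xi$. Otherwise $P_0(K\cap H)>0$. Restrict $\phi$ to $H$ and to the core of the parent of $K\cap H$. By (B.1), the new piece has mass at least $\phi(H)/2$. Since $P_0(K)+\xi\ge\zeta^2$, the ratio of the new score to the old is at least
$$\frac{\bar\phi(H)^2}{8(P(H)+\xi/\zeta^2)}.$$
This ratio is at most 2, which gives (a).

(b) If $\|X\|_P=0$, then $X$ vanishes on the core. Otherwise normalize so that $\|X\|_P=1$. The first claim follows from (a) and the small-ball bound in Fact 1. By (a) and the tail bound, $\bar\phi(|X|>u)\le C'e^{-c'u}+2\xi'$, with absolute constants. Integrate over $u\le\sqrt R$.

(c) As in (b), we may assume $\|p\|_P=1$. Domination and Fact 1 give
$$\bar\phi(|p|>u)\le\zeta^{-2}\big(Ce^{-cu^{1/t}}+\xi\big).$$
Use the trivial bound 1 for $u\le C\Lambda^t$, and integrate up to $\sqrt R$. ∎

By (b), an affine function that vanishes on the support of $\nu$ vanishes $P$-almost surely. So $P$ lives on the affine hull of $\nu$, and we may use the isotropic coordinates of the tests.

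Suppose that a cut or filter keeps a fraction $f$ of $\phi$ and a fraction $\sigma$ of $\nu$. Keeping $K$ unchanged, it multiplies the score by $f^2/\sqrt\sigma$. We will use
$$(1-x/10)^2/\sqrt{1-x}\ge e^{x/4}\qquad(0\le x<1).\tag{B.2}$$

### B.2 Probes

Call a probe $g$ of $s$ points *quiet* if $\bar\phi^s(g>\chi^{-s}\mathbb E_\nu g)<c_1$.

**Lemma 13.** *(a) If a probe is not quiet, its random cut multiplies the score by at least 4, with probability at least $c\zeta^{2t}$.*

*(b) Let $g=\|A(x)[x_1,\dots,x_j]\|^2$ be quiet, with $j\le t$. Then $\|A(x)\|_P^2\le C\,\mathbb E_\nu g$ on a set of $\bar\phi$-measure at least $3/4$. Likewise, if $A$ is a fixed tensor and $\|A[x_1,\dots,x_j]\|^2$ is quiet, then $\|A\|_P^2\le C\|A\|^2$.*

*Proof.* (a) Markov's inequality gives $h_0<\chi^s$, while $h_s=1$ on the event in question. So each tuple in the event has a first index $i\ge1$ with $h_i\ge\chi^{s-i}$. Some $i$ is this first index with $\bar\phi^s$-probability at least $c_1/s$.

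Hence, with $\bar\phi^{i-1}$-probability at least $c_1/(2s)$, we have both $h_{i-1}<\chi^{s-i+1}$ and $\bar\phi(Z)\ge c_1/(2s)\ge2\chi^{1/4}$. The first condition gives $\bar\nu(Z)\le\chi$, by Markov's inequality. The score then grows by a factor of at least 4. The probability bound follows from $\bar\nu\ge\zeta^2\bar\phi$.

(b) Consider a nonzero sum $\sum_i\|X_i\|_P^2$, where the $X_i$ are linear. By Lemma 12(b), the share of this sum that comes from indices with $|X_i(x)|\ge c_2\|X_i\|_P$ has $\bar\phi$-mean at least $1/2$. So this share is at least $1/4$ with probability at least $1/3$.

Applying this in one slot at a time gives
$$\bar\phi^j\big(\|A[x_1,\dots,x_j]\|^2\ge(c_2^2/4)^j\|A\|_P^2\big)\ge3^{-j}.$$
If either conclusion failed for a large $C$, then $g$ would exceed its threshold with probability at least $3^{-j}/4\ge c_1$. ∎

**Lemma 14.** *Let $X$ be symmetric of order $s\le t$. There is a symmetric function $k_X$ of $s$ points, of degree at most $s$ in each, with the following property. Let $Q$ be a probability measure with finite moments, and let $b\ge1$. If $\|p_A^Q\|_Q^2\le b^j\|A\|_Q^2$ for all symmetric $A$ of every order $j\le s$, then*
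$$\mathbb E_Q\big(k_X-\langle X,\kappa_s(Q)\rangle\big)^2\le Cb^s\|X\|_Q^2 .$$

*Proof.* Let $k_X$ be the symmetrization over $x_1,\dots,x_s$ of
$$\langle X,\kappa_s(Q)\rangle+\sum_{j=1}^s\frac{(-1)^{j-1}}j\sum_{\substack{s_1+\dots+s_j=s\\ s_i\ge1}}\frac{s!}{s_1!\cdots s_j!}\big\langle X,a^Q_{s_1}(x_1)\otimes\dots\otimes a^Q_{s_j}(x_j)\big\rangle .$$
Expanding $\log(\mathbb E_{Q'}e^{u\cdot x}/\mathbb E_Qe^{u\cdot x})$ shows that $\mathbb E_{Q'}k_X=\langle X,\kappa_s(Q')\rangle$ for every finitely supported $Q'$. By polarization, these means determine a symmetric function. So $k_X$ does not depend on $Q$; it is Fisher's classical $k$-statistic.

By independence, each inner product in the double sum has second moment at most $b^s\|X\|_Q^2$. ∎

### B.3 Every failed test allows progress

We first record a consequence of the KLS theorem. Let $\deg p\le t$, and put
$$m_j=\|\mathbb E_P\nabla^jp\|_P^2,\qquad e_j=\mathbb E_P\|\nabla^jp(x)-\mathbb E_P\nabla^jp\|_P^2.$$
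Since $\mathrm{Cov}(P)\preceq\mathbb E_Pxx^\top$, Fact 2 gives $e_j\le C(e_{j+1}+m_{j+1})$. Therefore
$$e_j\le C\sum_{i>j}m_i\quad(j\ge0),\qquad\text{and in particular}\qquad\|p_A^P\|_P^2\le C\|A\|_P^2 .\tag{B.3}$$

**Lemma 15.** *When a test fails, at least one of the following holds.*

*(i) Step 3 of Algorithm 1 multiplies the score by at least $1+c$, with probability at least $c\zeta^{2t}$.*

*(ii) There is a filter $g$, and $\mathbb E_\phi g\le\frac1{10}\mathbb E_\nu g$.*

*Proof.* By Lemma 13(a), we may assume that all probes are quiet.

**T1.** By (2.1) and the minimality of $s$, we have $\mathbb E_\nu\|\nabla^jp\|^2\le CB^{s-2}$ for $j\ge1$. Lemma 13(b) gives $\|\nabla^jp(x)\|_P^2\le CB^{s-2}$ on $\bar\phi$-measure at least $3/4$. Lemma 12(c), applied to each coordinate, gives $\|\nabla^jp(x)-\mathbb E_P\nabla^jp\|_P^2\le2\Gamma e_j$ on $\bar\phi$-measure at least $1/2$. Some point satisfies both, so
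$$m_j\le CB^{s-2}+C\Gamma\sum_{i>j}m_i .$$
Downward induction gives $\sum_{j\ge1}m_j\le C\Gamma^{t-1}B^{s-2}$. By Lemma 12(c), (B.3) and the choice of $B$,
$$\mathbb E_\phi(p-\mathbb E_Pp)^2\le C\Gamma^tB^{s-2}\le W^2,\qquad\text{where }W^2:=B^{s-1}/1210 .$$

If $|\mathbb E_Pp-M|>10W$, one of the two cuts keeps at least $0.99$ of $\phi$ and at most half of $\nu$. This gives (i). Otherwise
$$\mathbb E_\phi(p-M)^2\le121W^2=B^{s-1}/10\le\mathbb E_\nu(p-M)^2/10,$$
which is (ii).

**T2.** Here $\|X\|^2\le1/r$ and $\langle X,\kappa_s(\bar\nu)\rangle>L$. The first three probes are quiet, so
$$\|X\|_P^2\le C/r,\qquad\tfrac1r\textstyle\sum_i\|u_i\|_P^2\le C,\qquad\tfrac1r\sum_i\|A_i\|_P^2\le C .$$
By (2.1), (B.3) and the Cauchy–Schwarz inequality, $\langle X,\kappa_s(P)\rangle\le C\le L-2$.

Apply Lemma 14 to $\bar\nu$, using that T1 passed. Apply it also to $P$, and transfer the bound to $\bar\phi$ by using Lemma 12(c) in each variable. Chebyshev's inequality gives
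$$\bar\nu^s(k_X\le L-1)\le CB^t/r,\qquad\bar\phi^s(k_X>L-1)\le C\Gamma^t/r .$$
By the choice of $r$, the first probability is below $\chi^s$ and the second is below $1/2$. So the fourth probe is not quiet, a contradiction.

**T3.** If $\|v\cdot x\|_P>8/c_2$, the cut keeps at least half of $\phi$ and at most $1/64$ of $\nu$. This gives (i). Otherwise Lemma 12(b) gives $\mathbb E_\phi(v\cdot x)^j\le(8C_2j/c_2)^j$. This gives (ii) for a large absolute $C_0$.

**T4.** Put $X=v\cdot x-a$. If $\bar\phi(|X|\le\ell)\le\theta/10$, the first cut multiplies the score by at least $e^{\theta/4}$, by (B.2).

Otherwise Lemma 12(a) gives $P(|X|\le\ell)\ge(\theta/50)^2$. By the small-ball bound, $\|X\|_P=O(\ell/\theta^2)=O(c_0)$. By Lemma 12(b), $\bar\phi(|X|>1/2)=O(c_0^2)$, with absolute constants.

On the other hand, T3 passed, so $\mathbb E_\nu X^2=1+a^2$ and $\mathbb E_\nu X^4=O((1+a^2)^2)$. The Paley–Zygmund inequality gives $\bar\nu(|X|>1/2)\ge c_3$, for an absolute $c_3>0$. Choose $c_0$ so that $\bar\phi(|X|>1/2)\le c_3/10$. By (B.2), the second cut gives (i). ∎

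### B.4 Completing the proof

Let $a=C\Lambda$, and let $\nu'$ be the measure after one step, with $S=0$ after an abort. We claim that
$$\mathbb E\,S(\nu')^a\ge S(\nu)^a$$
whenever $S(\nu)>\zeta$ and a test fails. Let $F$ be the factor by which the step multiplies the score of our piece. It suffices to show $\mathbb EF^a\ge1$, because the piece can be chosen with score arbitrarily close to $S(\nu)$.

*No filter.* Lemma 15(i) holds, and $\mathbb EF^a\ge c\zeta^{2t}(1+c)^a\ge1$.

*A filter satisfying (ii).* Filtering removes a fraction $\rho$ of $\nu$ and at most $\rho/10$ of $\phi$. By (B.2), $\mathbb EF^a\ge(1-\rho/2)e^{a\rho/4}\ge1$.

*A filter violating (ii).* Then (i) holds. Since $\bar\phi\le\zeta^{-2}\bar\nu$, filtering removes at most a fraction $\rho/\zeta^2$ of $\phi$. Hence
$$\mathbb EF^a\ge\frac\rho2\,c\zeta^{2t}(1+c)^a+1-\frac\rho2-\frac{2a\rho}{\zeta^2}\ge1,$$
once $a/\Lambda$ is a large enough constant. This proves the claim.

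Stop the process when all tests pass or $S\le\zeta$. This happens within $n$ steps. If all tests pass while $S>\zeta$, then $|\nu|\ge\zeta^2$, and the algorithm returns $\nu$. Since $S\le1$ and $S(\mu)\ge2\zeta$, optional stopping shows that this has probability at least
$$(2\zeta)^a-\zeta^a\ge2^{-C\Lambda^2}.\qquad∎$$

## Appendix C. Useful Facts

A log-concave probability measure has a density on the affine hull of its support. It remains log-concave after an affine map, or after conditioning on a convex set of positive measure.

**Fact 1 ([CW01]).** Let $P$ be log-concave, and let $p$ have degree at most $j$, with $\|p\|_P>0$. Then $\|p\|_P\le C'\,\mathbb E_P|p|$ and
$$P(|p|>u\|p\|_P)\le C'e^{-c'u^{1/j}},$$
where $C',c'$ depend only on $j$. If $p$ is affine, then $P(|p|\le u\|p\|_P)\le C'u$ (the small-ball bound).

**Fact 2 (KLS; [BKL26, Theorem 1.1]).** For every log-concave $P$ and every polynomial $f$,
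$$\mathrm{Var}_Pf\le C'\,\mathbb E_P[\nabla f^\top\mathrm{Cov}(P)\nabla f],$$
where $C'$ is absolute.

**Fact 3.** Let $M=\sum_ig_iM_i$, where the $g_i$ are independent standard Gaussians and the $M_i$ are symmetric $d\times d$ matrices. If $\mathbb EM^2\preceq L^2I$, then $\Pr(\|M\|_{\rm op}>u)\le2d\,e^{-u^2/(2L^2)}$ [Tro12]. Also, by Jensen's inequality, translating a symmetric set by $v$ multiplies its standard Gaussian measure by at least $e^{-\|v\|^2/2}$.

**Fact 4.** A law on $\mathbb R$ with a finite exponential moment is determined by its moments. Polynomials are dense in its $L^m$ spaces for $1\le m<\infty$.
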